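# How Many Designed Word Counts Does Classification Need?

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider documents that are compressed by counting how many of their words fall in each of $m$ designed, possibly overlapping, sets. There are $L$ classes, each with one known word distribution, and the mean document length is at most $N$. We determine the worst-case number of sets needed to lose at most $\varepsilon$ nats of information about the class. For small $\varepsilon\le 1/L$ and $N\ge32$, it is, up to absolute constants,
$$(L-1)\,\frac{\log (N/\varepsilon)}{\log(2+r)},\qquad r=\frac{\log N}{\log(1/\varepsilon)} .$$
The leading constant is $1$ when $\varepsilon\to0$ and $r\to\infty$, and an explicit design attains it. For fixed $L$, vanishing loss therefore has a sharp threshold at $(L-1)\log N/\log\log N$ sets. We also examine the design objective of Wang et al., which treats the set counts as independent Poisson variables. In a two-class example, its exact maximizer retains a vanishing fraction of the information, however many sets are allowed.

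## 1 Introduction

Mutual information is a common criterion for choosing compressive measurements. Wang, Carlson, Rodrigues, Wilcox, Calderbank and Carin [1] computed its gradient for the vector Poisson channel and used the gradient to design binary matrices. In their document application, each row of the matrix is a set of words, and a document is reduced to its word counts in these sets. Their experiments show that designed sets outperform random ones. They do not determine how many sets are needed, or what the best design can achieve.

We answer these questions, in the worst case, for classification with one word distribution per class. This is the setting of the classification experiment in [1, Section 4.4].

The answer depends on a feature that the vector Poisson channel omits: counts of overlapping sets are taken from the same words, so they share their noise. A linear combination of these counts can cancel a frequent word almost entirely while keeping a rare one. Exploiting this cancellation saves a factor of order $\log\log N$ in the number of sets. Our lower bound, which holds for every binary matrix and every decoder, shows that no further saving is possible, even in the leading constant.

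The closest earlier results concern quantizing a single observation [2, 3, 4, 5]. They cover one-word documents, and two classes with disjoint sets. To our knowledge, the number of overlapping sets needed for long documents has not been determined before. Our proofs adapt ideas from coin weighing, credited in Section 2.2.

## 2 Mutual Information for Counts of Word Sets

### 2.1 Motivation

Let $Z\sim\mathrm{Pois}(X)$ be the vector of word counts of a document, and let $\Phi\in\{0,1\}^{m\times n}$. Two measurements must be distinguished:
$$Y=\Phi Z,\qquad\qquad Y^{\rm ind}\mid X\sim\prod_{i=1}^m \mathrm{Pois}\big((\Phi X)_i\big). \tag{1}$$
The first is what one obtains by counting words. The second is the channel of [1]. It correctly describes a camera that collects new photons for each mask.

Given $X$, each coordinate has the same law in the two models. The joint laws agree if the rows of $\Phi$ have disjoint supports, but not in general. In [1], $\Phi$ is designed for $Y^{\rm ind}$ and then applied to documents. We study the information $I(C;Y)$ that the word counts actually carry about the class $C$.

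### 2.2 Existing results for quantizers and coin weighing

For an input with $L$ values, $L$ fixed, the worst-case information lost by the best $k$-level quantizer is of order $k^{-2/(L-1)}$ [4, 5]. For two distributions at small Hellinger distance $h$, order $\log(1/h)$ levels suffice to keep a constant fraction of $h^2$, and this many are sometimes necessary [2, 3]. The hard examples spread their information over geometrically spaced likelihood ratios, and ours do too. Word-by-word encoders under a mutual information constraint are studied in [13].

In nonadaptive coin weighing, $(2+o(1))k/\log_2k$ weighings are necessary and sufficient to identify a subset of $k$ coins [6, 7, 8]. We use Lindström's Möbius-function construction [7] and the entropy bound for sums of binary vectors [9, 10].

A related result states that the longest geometrically growing sequence of subset sums of $s$ reals has length $(\tfrac12+o(1))s\log_2 s$. It goes back to Goemans and to Goldmann, who used a construction of Håstad [12]; see [11]. Our Lemma 1 extends the constructive side of this result to approximating every number in a range to a prescribed relative precision.

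## 3 Overlapping Count Data

### 3.1 Model

An *$(L,N)$-source* consists of:

- distributions $\psi_0,\dots,\psi_{L-1}$ on a vocabulary of any finite size $n$;
- a class $C\in\{0,\dots,L-1\}$ and a length $T\in\mathbb Z_+$, with any joint law satisfying $\mathbb E T\le N$.

Given $(C,T)$, the vector $Z$ is the histogram of $T$ independent draws from $\psi_C$. This includes $Z\sim\mathrm{Pois}(S\psi_C)$ with a random amplitude $S$ and $\mathbb ES\le N$, as in [1]. We call the source *Poisson* if $S$ is determined by $C$.

The *loss* of a binary matrix $\Phi$ is
$$\Delta(\Phi)=I(C;Z)-I(C;\Phi Z)=I(C;Z\mid \Phi Z).$$
Let $\Delta^*(L,N,m)$ be the supremum, over $(L,N)$-sources, of the least loss achievable with $m$ rows. Let $m^*(L,N,\varepsilon)$ be the least $m$ with $\Delta^*(L,N,m)\le\varepsilon$. Logarithms are natural unless a base is shown. All proofs are in the Supplementary Material.

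### 3.2 Number of Measurements for Classification

**Theorem 1.** *There are absolute constants $\varepsilon_0,c_1,c_2>0$ with the following property. Let $L\ge2$, $N\ge32$ and $0<\varepsilon\le\min(\varepsilon_0,1/L)$, and put $r=\log N/\log(1/\varepsilon)$. Then*
$$c_1(L-1)\frac{\log(N/\varepsilon)}{\log(2+r)}\le m^*(L,N,\varepsilon)\le c_2(L-1)\frac{\log(N/\varepsilon)}{\log(2+r)} . \tag{2}$$
*As $\varepsilon\to0$ and $r\to\infty$, uniformly in $2\le L\le1/\varepsilon$,*
$$m^*(L,N,\varepsilon)=(1+o(1))\,(L-1)\frac{\log N}{\log r}. \tag{3}$$
*The lower bounds in (2) and (3) also hold when $L>1/\varepsilon$.*

**Corollary 1.** *Fix $L\ge2$ and $\alpha>0$. Let $N\to\infty$ and $m=\lfloor\alpha(L-1)\log N/\log\log N\rfloor$. If $\alpha<1$, then $\Delta^*(L,N,m)$ stays bounded away from zero. If $\alpha>1$, then*
$$\Delta^*(L,N,m)=\exp\!\big(-(\log N)^{1-1/\alpha+o(1)}\big).$$

### 3.3 Comparison with the Vector Poisson Channel

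For two classes, order $\log N/\log\log N$ sets are needed even to keep a constant fraction of the information. Independent measurements need order $\log N$.

**Theorem 2.** *There are absolute constants $c_3,c_4>0$ such that, for all large $N$, some Poisson $(2,N)$-source has $I(C;Z)\ge c_3$ and satisfies*
$$I(C;Y)\le c_4\,\frac{m\log\log N}{\log N},\qquad I(C;Y^{\rm ind})\le c_4\,\frac{m}{\log N}$$
*for every $m\ge1$ and every binary matrix with $m$ rows.*

By Theorem 1, $(1+o(1))\log N/\log\log N$ overlapping sets keep almost all of the information in this source. With that many rows, every independent Poisson measurement keeps a vanishing fraction. In particular, so does every design with disjoint sets.

### 3.4 Relationship to known results

For a one-word document, $\Phi Z$ is an arbitrary quantizer with $2^m$ levels. The results of [4, 5] then give $m=\frac{L-1}2\log_2(1/\varepsilon)+O_L(1)$, which agrees in order with (2) when $N$ is bounded.

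For long documents, writing the log-likelihood ratios in binary, with one row per bit, takes order $L\log(N/\varepsilon)$ rows. Theorem 1 shows that the best possible improvement on this method is a factor of order $\log(2+r)$.

## 4 Applications

### 4.1 Details on Designing $\Phi$

The design that attains Theorem 1 uses neither the class prior nor the length distribution. Set
$$\tau=\frac{\varepsilon^2}N,\qquad W=\log\frac N{\varepsilon^3},\qquad \eta=\frac{\varepsilon^4}W,\qquad \theta=\frac{\varepsilon^3}{\sqrt N}. \tag{4}$$

1. Discard words that no class uses. Replace each $\psi_c$ by $(1-\tau)\psi_c+\tau\bar\psi$, where $\bar\psi$ is the average of the $L$ distributions.
2. Form a minimum spanning tree on the classes, using Hellinger distance.
3. Take reals $g_1,\dots,g_s$ such that every $w\in[-W,W]$ is within $\eta|w|+\theta$ of a subset sum. Lemma 1 constructs both the reals and the subsets.
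4. Give each tree edge $(a,b)$ its own $s$ rows. In these rows, the column of word $j$ is the indicator of the subset that approximates $\log(\psi_{bj}/\psi_{aj})$.
5. Add a row of ones, which records the length.

The resulting matrix has $(L-1)s+1$ rows.

### 4.2 An Example for the Poisson Design Objective

The objective $I(C;Y^{\rm ind})$ treats a word that is counted twice as two independent observations. Maximizing it can therefore waste almost all the rows.

**Theorem 3.** *For all large $N$ there is a Poisson $(2,N)$-source with equiprobable classes such that:*

*(i) some binary matrix with $(1+o(1))\log N/\log\log N$ rows has $I(C;Y)=\log2-o(1)$;*

*(ii) for every $m\ge1$, every maximizer of $I(C;Y^{\rm ind})$ over $\{0,1\}^{m\times n}$ has $I(C;Y)=O(\log\log N/\log N)$, uniformly in $m$.*

This theorem concerns the exact binary optimum of the objective in [1], when that objective is used for documents. It does not affect the gradient formulas of [1] or their use for photon counting.

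## 5 Conclusions

We have determined the worst-case number of word-set counts needed for classification, with the exact leading constant when $\varepsilon\to0$, $r\to\infty$ and $L\le1/\varepsilon$. Overlap between sets reduces this number, through correlations that the independent Poisson model omits. The results assume one known word distribution per class, and the hard sources have vocabularies that grow exponentially in $L$. We make no claim about mixed-topic documents or about performance on a particular corpus.

---

# Supplementary Material

## A Standard Facts

Write $h(p,q)=\|\sqrt p-\sqrt q\|_2$ for the Hellinger distance and $\beta(p,q)=\sum\sqrt{pq}=1-h^2/2$ for the affinity. Affinities multiply over product distributions. Besides the inequalities of Fano and Pinsker, we use the following facts.

- $h^2(p,q)\le D(p\|q)\le\chi^2(p\|q)$.
- If $U$ has law $P_c$ in class $c$ and the prior is $\pi$, then $I(C;U)\le\sum_c\pi_cD(P_c\|P')$ for every distribution $P'$.
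- An integer-valued variable with variance $\sigma^2$ has entropy at most $\frac12\log\big(2\pi e(\sigma^2+\frac1{12})\big)$.

We also use that, for any function $\Gamma$ of the class,
$$H(\Gamma(C)\mid U)\le\sum_{c,c':\,\Gamma(c)\ne\Gamma(c')}\sqrt{\pi_c\pi_{c'}}\;\beta(P_c,P_{c'}). \tag{5}$$
Indeed, the left side is at most
$$\sum_{c,u}P(c,u)\log\Big(1+\sum_{c':\,\Gamma(c')\ne\Gamma(c)}\frac{P(c',u)}{P(c,u)}\Big).$$
Now apply $\log(1+z)\le\sqrt z$ and the subadditivity of the square root.

## B Proof of Theorem 1: Upper Bounds

We first construct the numbers used in step 3 of the design.

**Lemma 1.** *Let $W>0$ and $K,M\ge1$. There are $s\le2\lceil K+M+3\rceil$ reals such that every $w\in[-W,W]$ is within $2^{-M}|w|+2^{-K}W$ of one of their subset sums. As $K/M\to\infty$, one can take*
$$s\le(2+o(1))\frac K{\log_2(K/M)} .$$

*Proof.* Fix integers $d\ge q\ge1$ and $B\ge1$, and let $R=2^q$. List the subsets of $[d]$ of size at least $q$ as $A_1,\dots,A_\nu$, in order of nonincreasing size.

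*Producing one digit.* For a $\{0,1\}$-valued function $f$ on the subsets of $[d]$, let
$$\mu_i(f)=\sum_{S\subseteq A_i}(-1)^{|A_i\setminus S|}f(S),\qquad\text{so that}\quad |\mu_i(f)|\le2^{d-1}.$$
For each $i$ and each integer $z$ with $|z|\le R/2$, there is an $f$ with
$$\mu_i(f)=z,\qquad \mu_{i'}(f)=0\quad\text{for all } i'<i. \tag{6}$$
To see this, choose $|z|$ subsets of $A_i$ whose sign in $\mu_i$ is the sign of $z$. There are $2^{|A_i|-1}\ge R/2$ subsets of each sign. Put $f(S)=1$ exactly when $S\cap A_i$ is a chosen subset. If $i'<i$, then $A_{i'}$ has an element outside $A_i$. Toggling that element leaves $f$ unchanged, so the terms of $\mu_{i'}(f)$ cancel in pairs.

*The generators.* Let $P=B\nu$, and define place values $v_p=2WR^{-p}$ for $1\le p\le P$. For $j\in[B]$, position $p=(i-1)B+j$ is said to belong to block $j$. Define $s=B2^d$ reals by
$$g_{j,S}=\sum_{i:\,S\subseteq A_i}(-1)^{|A_i\setminus S|}\,v_{(i-1)B+j},\qquad j\in[B],\ S\subseteq[d].$$
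Then
$$\sum_Sf(S)g_{j,S}=\sum_i\mu_i(f)\,v_{(i-1)B+j}.$$
By (6), the block containing position $p$ has a subset sum equal to $zv_p$ plus extra terms. The extra terms lie at positions $p+B,p+2B,\dots$ and have coefficients at most $2^{d-1}$ in absolute value.

*Approximating $w$.* Put $w_0=w$. For $p=1,\dots,P$, let $z_p$ be a nearest integer to $w_{p-1}/v_p$, and let $w_p=w_{p-1}-z_pv_p$. By induction, $|z_p|\le R/2$ and $|w_p|\le v_p/2$.

If all the digits vanish, the empty sum has error at most $WR^{-P}$. Otherwise let $p_0$ be the first position with a nonzero digit, so that $|w|\ge v_{p_0}/2$. The positions $p_0,\dots,\min(p_0+B-1,P)$ lie in distinct blocks. Hence one subset sum produces all of their digits.

Truncating the expansion costs at most $WR^{-P}+R^{1-B}v_{p_0}/2$. The extra terms occupy distinct positions, each at least $p_0+B$, so together they cost at most $2^dR^{-B}v_{p_0}$. The total error is therefore at most
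$$WR^{-P}+2^{d+2}R^{-B}|w|.$$
It suffices that
$$qB\nu\ge K,\qquad qB\ge M+d+2. \tag{7}$$

*Choice of parameters.* For the first claim, take $d=q=1$ and $B=\lceil K+M+3\rceil$.

For the second, put $\kappa=K/M$ and take
$$d=\lfloor\log_2\kappa-2\log_2\log_2\kappa\rfloor,\qquad q=\lceil d/2-d^{2/3}\rceil,\qquad B=\lceil K/(q\nu)\rceil .$$
Chebyshev's inequality gives $\nu=(1-o(1))2^d$. Also $K/\nu\ge K/2^d\ge Md^2$. Thus (7) holds for large $\kappa$, and $K/(q\nu)\to\infty$. It follows that $s=B2^d=(2+o(1))K/\log_2\kappa$. $\square$

**Lemma 2.** *Under the hypotheses of Theorem 1, the design of Section 4.1 has $\Delta(\Phi)=O(\varepsilon^2\log(1/\varepsilon))$, with an absolute constant.*

*Proof. Smoothing.* Step 1 of the design amounts to replacing each word independently, with probability $\tau$, by a draw from $\bar\psi$. Call the new histogram $Z'$. The event $E$ that some word is replaced has probability at most $\tau N=\varepsilon^2$. For any function $F$,
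$$H(C\mid F(Z))\le H(1_E)+H(C\mid F(Z),1_E)\le H(1_E)+\mathbb P(E)\log L+H(C\mid F(Z')).$$
The same inequality holds with $Z$ and $Z'$ exchanged. So smoothing changes the loss by $O(\varepsilon^2\log(1/\varepsilon))$, and we may work with the smoothed source. For it, $\tau\bar\psi\le\psi_c\le L\bar\psi$, so the log-likelihood ratios of all words lie in $[-W,W]$. We may assume $W\ge2$.

*Approximate log-likelihood ratios.* Write $h_{cc'}=h(\psi_c,\psi_{c'})$ and $\|y\|_c^2=\sum_j\psi_{cj}y_j^2$. Fix two classes $c,c'$, and let $(a,b)$ be an edge of the tree path between them. Minimality of the tree gives $h_{ab}\le h_{cc'}$ for every such edge. Consequently $h_{ca},h_{c'a}\le(L-1)h_{cc'}$.

Let $w=\log(\psi_b/\psi_a)$. From $1-e^{-z}\ge z/(1+z)$ for $z\ge0$, we get
$$\sqrt{\psi_{aj}}\,|w_j|\le(2+W)\,\big|\sqrt{\psi_{aj}}-\sqrt{\psi_{bj}}\big|.$$
Therefore
$$\|w\|_c\le\|w\|_a+Wh_{ca}\le2LWh_{cc'},$$
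and the same bound holds for $\|w\|_{c'}$.

Add the approximations of step 4 along the path, with the appropriate signs. This gives a vector
$$u=\log(\psi_{c'}/\psi_c)+\delta$$
in the row space of $\Phi$. Its error satisfies $\|\delta\|_\infty\le L(\eta W+\theta)$ and $\|\delta\|_c,\|\delta\|_{c'}\le L(2LW\eta\,h_{cc'}+\theta)$. By (4) and $L\le1/\varepsilon$,
$$\|\delta\|_\infty\le1,\qquad \|\delta\|_c^2,\ \|\delta\|_{c'}^2\le8\varepsilon^4h_{cc'}^2+2\varepsilon^4/N. \tag{8}$$

*Clustering the classes.* Since $Y$ determines $T$, we may condition on $T=t$. Lengths $t>N/\varepsilon^2$ have total probability at most $\varepsilon^2$, and so contribute at most $\varepsilon^2\log L$.

Fix $t\le N/\varepsilon^2$ and put $A=12\log(1/\varepsilon)$. Join two classes when $th_{cc'}^2\le A$, and let $\Gamma$ be the connected component containing $C$. Given $T=t$,
$$I(C;Z\mid Y)\le H(\Gamma\mid Y)+I(C;Z\mid Y,\Gamma).$$
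We bound the two terms in turn.

*Different components.* The statistic $u^{\mathsf T}Z$ is a function of $Y$. By Cauchy–Schwarz and then the AM–GM inequality, the affinity between the laws of $Y$ in classes $c$ and $c'$ is at most
$$\Big(\mathbb E_ce^{-u^{\mathsf T}Z/2}\;\mathbb E_{c'}e^{u^{\mathsf T}Z/2}\Big)^{1/2}\le\Big(\sum_j\sqrt{\psi_{cj}\psi_{c'j}}\,\cosh\frac{\delta_j}2\Big)^t\le\exp\Big(-\frac{th_{cc'}^2}2+\frac t4\|\delta\|_c\|\delta\|_{c'}\Big).$$
If $c$ and $c'$ lie in different components, (8) bounds this by $2e^{-A/4}=2\varepsilon^3$. By (5), $H(\Gamma\mid Y)\le2L\varepsilon^3\le2\varepsilon^2$.

*One component.* Fix a representative $c$ of a component, and let $c'$ be any member of it. Then $th_{cc'}^2\le L^2A$. Define a distribution by $\tilde\psi\propto\psi_ce^u=\psi_{c'}e^\delta$.

The likelihood ratio of the multinomial laws with parameters $\tilde\psi$ and $\psi_c$ is a function of $Y$. These two laws therefore give the same conditional law of $Z$ given $Y$. By the chain rule, the average divergence of the conditional law in class $c'$ from that in class $c$ is at most
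$$tD(\psi_{c'}\|\tilde\psi)=t\Big(\log\sum_j\psi_{c'j}e^{\delta_j}-\sum_j\psi_{c'j}\delta_j\Big)\le t\|\delta\|_{c'}^2\le(8A+2)\varepsilon^2.$$
Here we used $\log y\le y-1$, and $e^z-1-z\le z^2$ for $|z|\le1$. Taking the representative's conditional law as the reference distribution gives $I(C;Z\mid Y,\Gamma)\le(8A+2)\varepsilon^2$. $\square$

*Proof of the upper bounds.* If $\varepsilon_0$ is small enough, Lemma 2 gives $\Delta(\Phi)\le\varepsilon$. To count the rows, apply Lemma 1 with
$$M=\log_2(W/\varepsilon^4),\qquad K=\log_2(W\sqrt N/\varepsilon^3).$$
Its first bound gives $s=O(\log(N/\varepsilon))$. This proves the upper bound in (2) when $r$ is bounded.

Next, $W=(r+3)\log(1/\varepsilon)$. Hence both $M$ and $K-\frac12\log_2N$ lie between $\log(1/\varepsilon)$ and $O(\log(1/\varepsilon)\log(r+3))$. As $r\to\infty$, uniformly in $\varepsilon\le\varepsilon_0$, this gives
$$K\sim\tfrac12\log_2N,\qquad \log(K/M)\sim\log r.$$
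The second bound of Lemma 1 now gives $s\le(1+o(1))\log N/\log r$. Since $\log N/\log r\to\infty$, the row of ones is negligible. This proves the remaining upper bounds. $\square$

## C Proof of Theorem 1: Lower Bounds

The hard source has words at $J$ frequency scales, each scale carrying a comparable share of the information. We group the words into tuples, with at most one word from each scale, and reveal the sum of the columns of $\Phi$ in each tuple. This reveals at least as much as $Y$. An entropy bound then shows that these sums usually fail to identify the most informative word of their tuple.

**The source.** Fix an integer $Q\ge2$ and put $\rho=4Q$. Let $J\ge1$ be the largest integer with $32J\rho^{2(J-1)}\le N$. For $1\le k\le J$ put
$$x_k=16J\rho^{2(k-1)},\qquad a_k=\frac1{8J\rho^{k-1}},\qquad\text{so that}\quad x_ka_k^2=\frac1{4J}.$$
Let $\mathcal Q=\{(2i+1-Q)/Q:0\le i<Q\}$. This subset of $[-1,1]$ is symmetric about zero and has spacing $2/Q$.

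The words are the pairs $(k,\xi)$ with $1\le k\le J$ and $\xi\in\mathcal Q^{L-1}$. In class $c$, word $(k,\xi)$ has Poisson rate
$$x_kQ^{-(L-1)}(1+a_k\xi_c),\qquad\text{where }\xi_0:=0.$$
Class $0$ has probability $1/2$, and the other classes are equiprobable. In every class the total rate is $\sum_kx_k\le N$.

**Lemma 3.** *For this source and any binary matrix with $m\ge0$ rows,*
$$\Delta(\Phi)\ge\frac{10^{-8}}{Q^4}\Big(1-\frac{\log2+\bar I}{\log Q}\Big)_+^2,\qquad\text{where}\quad \bar I=\frac{m\log(6J)}{2J(L-1)} .$$

The proof uses the following inequality.

**Lemma 4.** *Let $C$ have the prior above. Let $U$ take finitely many values, each with positive probability in every class, and let $G$ be a function of $U$. Write $\beta_c(U)$ and $\beta_c(G)$ for their affinities between classes $0$ and $c$. Then*
$$I(C;U\mid G)\ge\frac14\Big(\frac1{L-1}\sum_{c\ge1}\big[\beta_c(G)-\beta_c(U)\big]\Big)^2.$$

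*Proof of Lemma 4.* Put $y_c(g)=\frac12h^2\big(P_0(\cdot|g),P_c(\cdot|g)\big)\in[0,1]$. We have
$$I(C;U\mid G)=\sum_{c,g}\pi_cP_c(g)\,D\big(P_c(\cdot|g)\,\|\,P(\cdot|g)\big).$$
Split the weight of class $0$ into $L-1$ equal parts, and pair one part with each other class. Using $D\ge h^2$ and the triangle inequality for $h$,
$$I(C;U\mid G)\ge\frac1{2(L-1)}\sum_{c\ge1}\sum_g\min\{P_0(g),P_c(g)\}\,y_c(g).$$
On the other hand,
$$\beta_c(G)-\beta_c(U)=\sum_g\sqrt{P_0(g)P_c(g)}\;y_c(g).$$
Since $\sum_g\max\{P_0(g),P_c(g)\}\le2$, Cauchy–Schwarz bounds the square of this difference by $2\sum_g\min\{P_0(g),P_c(g)\}\,y_c(g)$. Convexity of the square completes the proof. $\square$

*Proof of Lemma 3. Forming tuples.* Generate the document as $J$ ordered lists. List $k$ has $T_k\sim\mathrm{Pois}(x_k)$ words of scale $k$, which are independent given the class. The lengths $T_k$ are independent of each other and of $C$. Let $U$ denote the lists. The histogram is sufficient, so $I(C;U)=I(C;Z)$.

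The $i$th *tuple* consists of the $i$th word of every list that has one. Let $G$ record the lengths and, for each tuple, the sum of the columns of $\Phi$ indexed by its words. Then $Y$ is a function of $G$, so
$$\Delta(\Phi)\ge I(C;U\mid G).$$

Call the lengths *typical* if $|T_k-x_k|\le x_k/2$ for all $k$. By Chebyshev's inequality, this fails with probability at most $\sum_k4/x_k\le1/(2J)$.

Condition on typical lengths, and put $T_0=0$. Then $T_k-T_{k-1}\ge x_k/4$ for all $k$. Exactly $T_k-T_{k-1}$ tuples consist of one word from each of the scales $k,\dots,J$. We say that these tuples have *level $k$*.

*The entropy bound.* Work in class $0$. Let $\xi^1,\dots,\xi^J$ be independent and uniform on $\mathcal Q^{L-1}$. The column sum of a level-$k$ tuple is distributed as
$$V_k=\sum_{j\ge k}\Phi_{(j,\xi^j)},$$
where $\Phi_{(j,\xi)}$ denotes a column of $\Phi$. Put $I_{kc}=I(\xi^k_c;V_k)$ for $c\ge1$.

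The coordinates of $\xi^k$ are independent, and $I(\xi^k;V_k)=I(\xi^k;V_1\mid\xi^1,\dots,\xi^{k-1})$. Therefore
$$\sum_{k,c}I_{kc}\le\sum_kI(\xi^k;V_k)=H(V_1)\le\frac m2\log(6J). \tag{9}$$
The last step holds because each coordinate of $V_1$ is a sum of $J$ independent bits, and so has variance at most $J/4$.

Given $V_k$, draw a conditionally independent copy of the tuple. Let $p_{kc}$ be the probability that the two copies have different values of $\xi_c^k$. Data processing and Fano's inequality give
$$\log Q-I_{kc}\le\log2+p_{kc}\log Q.$$
By (9), the average $\bar p$ of the $p_{kc}$ satisfies
$$\bar p\ge1-\frac{\log2+\bar I}{\log Q}. \tag{10}$$

*The effect on one tuple.* The likelihood ratio of class $c$ to class $0$ for a level-$k$ tuple is
$$\ell=\prod_{j\ge k}(1+a_j\xi^j_c).$$
Since $\sum_ja_j\le1/7$, we have $6/7\le\ell\le7/6$. If two tuples differ in $\xi_c^k$, then
$$|\log\ell-\log\ell'|\ge\frac{2a_k}{Q(1+a_k)}-\sum_{j>k}\frac{2a_j}{1-a_j}\ge\Big(\frac{16}9-\frac{32}{49}\Big)\frac{a_k}Q\ge\frac{a_k}Q .$$
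In that case $|\sqrt\ell-\sqrt{\ell'}|\ge a_k/(3Q)$. It follows that
$$\mathbb E\,\mathrm{Var}(\sqrt\ell\mid V_k)=\tfrac12\,\mathbb E(\sqrt\ell-\sqrt{\ell'})^2\ge\frac{p_{kc}a_k^2}{18Q^2}.$$
Replacing the tuple by its column sum therefore increases its affinity by
$$\mathbb E\Big[\sqrt{\mathbb E(\ell| V_k)}-\mathbb E(\sqrt\ell\,| V_k)\Big]=\mathbb E\,\frac{\mathrm{Var}(\sqrt\ell\,| V_k)}{\sqrt{\mathbb E(\ell| V_k)}+\mathbb E(\sqrt\ell\,| V_k)}\ge\frac{p_{kc}a_k^2}{54Q^2}. \tag{11}$$

*Combining the tuples.* A word of scale $k$ has affinity at least $1-a_k^2/2$. For typical lengths, this gives $\beta_c(U)\ge1-\sum_kT_ka_k^2/2\ge1/2$.

The tuples are independent given the class. If $0<b_i\le1$ and $y_i\ge0$, then
$$\prod_i(b_i+y_i)-\prod_ib_i\ge\Big(\prod_ib_i\Big)\sum_iy_i.$$
Applying this to the affinities of the tuples and using (11),
$$\beta_c(G)-\beta_c(U)\ge\frac12\sum_k\frac{x_k}4\cdot\frac{p_{kc}a_k^2}{54Q^2}=\frac1{1728\,Q^2}\cdot\frac1J\sum_kp_{kc}.$$
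Now apply Lemma 4 for each typical vector of lengths. These vectors have total probability at least $1/2$, so
$$\Delta(\Phi)\ge\frac{\bar p^{\,2}}{8\cdot1728^2\,Q^4}\ge10^{-8}\,\frac{\bar p^{\,2}}{Q^4}.$$
Together with (10), this proves the lemma. $\square$

*Proof of the lower bounds.* Take $Q=\lceil\varepsilon^{-1/8}\rceil$. Below, $o(1)$ refers to $\varepsilon\to0$ and is uniform in $L$ and $N$.

Suppose that $\Delta(\Phi)\le\varepsilon$. Since $\varepsilon Q^4\to0$, Lemma 3 gives $\bar I\ge(1-o(1))\log Q$. Equivalently,
$$m\ge(1-o(1))(L-1)\frac{2J\log Q}{\log(6J)}.$$
The definition of $J$ gives $1\le J\le1+4r$. Its maximality gives $N<32(J+1)\rho^{2J}\le32(32Q^2)^J$. Hence
$$m\ge(1-o(1))(L-1)\,\frac{\max\{\frac14\log(1/\varepsilon),\ \log(N/32)\}}{\log(6+24r)}.$$
This implies the lower bounds in (2) and (3). No relation between $L$ and $\varepsilon$ was used. $\square$

## D Proof of Corollary 1

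For $0<\zeta<1$, take $\varepsilon=\exp(-(\log N)^\zeta)$. Then (3) gives
$$m^*\sim\frac{(L-1)\log N}{(1-\zeta)\log\log N}.$$
For large $N$, it follows that $\Delta^*\le\varepsilon$ if $\zeta<1-1/\alpha$, and $\Delta^*>\varepsilon$ if $\zeta>1-1/\alpha$. This proves the claim for $\alpha>1$.

Now let $\alpha<1$, and suppose that $\Delta^*\to0$ along a subsequence. Along it, take $\varepsilon=\max(\Delta^*,1/\log N)$. Then $\varepsilon\to0$ and $\log r\sim\log\log N$. By (3), $m\ge m^*\sim(L-1)\log N/\log\log N$, which contradicts $\alpha<1$. $\square$

## E Proof of Theorem 2

Use the source of Section C with $L=2$ and $Q=4$, so that $J$ is of order $\log N$. Lemma 3 with $m=0$ shows that $I(C;Z)$ is at least a positive absolute constant.

*Word counts.* Let $P_c^{V_k}$ be the law of the column sum of a level-$k$ tuple in class $c$. Switch the words of the tuple from class $0$ to class $1$ one at a time, in the order $j=k,\dots,J$.

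At step $j$, the earlier words contribute an independent summand with the same law on both sides. This summand cannot increase the Hellinger distance. The remaining sum $V_j$ has likelihood ratio $1+a_j\mathbb E_0(\xi_1^j\mid V_j)$. By Pinsker's inequality, its $\chi^2$-divergence is at most $2a_j^2I_{j1}$. The triangle inequality and Cauchy–Schwarz now give
$$h^2\big(P_1^{V_k},P_0^{V_k}\big)\le\Big(\sum_{j\ge k}a_j\sqrt{2I_{j1}}\Big)^2\le4a_k^2\sum_{j\ge k}\rho^{k-j}I_{j1}.$$
The likelihood ratio of $V_k$ is at most $7/6$, so $D\le\chi^2\le5h^2$ for these two laws.

For typical lengths there are at most $3x_k/2$ tuples of level $k$. Atypical lengths contribute at most $(\log2)/(2J)$ to the information. Using $x_ka_k^2=1/(4J)$ and (9),
$$I(C;Y)\le I(C;G)=O\Big(\frac{1+\sum_jI_{j1}}J\Big)=O\Big(\frac{m\log(6J)}J\Big).$$

*Independent counts.* Consider a nonzero row, with rate $\lambda$ in class $0$ and rate $\lambda+\sigma$ in class $1$. Scale $k$ contributes at most $\min(x_k,\lambda)$ to $\lambda$. Summing two geometric series,
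$$|\sigma|\le\sum_ka_k\min(x_k,\lambda)=\frac1{2\sqrt J}\sum_k\min\Big(\sqrt{x_k},\frac\lambda{\sqrt{x_k}}\Big)\le2\sqrt{\frac\lambda J}.$$
Hence $D(\mathrm{Pois}(\lambda+\sigma)\,\|\,\mathrm{Pois}(\lambda))\le\sigma^2/\lambda\le4/J$. Adding over the rows gives $I(C;Y^{\rm ind})\le2m/J$. $\square$

## F Proof of Theorem 3

Let $J=\lfloor\log_4(N/2)\rfloor$ and $\gamma=\sqrt{(\log J)/J}$. Take $N$ large enough that $\gamma\le1/20$. The words are $0,1,\dots,J$, with the following Poisson rates.

| | word $0$ | word $k\ge1$ |
|---|---|---|
| class $0$ | $0$ | $4^k$ |
| class $1$ | $20\gamma^2$ | $4^k+\gamma2^k$ |

Both total rates are at most $2\cdot4^J\le N$.

*(i)* The affinity of $\mathrm{Pois}(x)$ and $\mathrm{Pois}(x')$ is $\exp(-(\sqrt x-\sqrt{x'})^2/2)$. For each word $k\ge1$ this is at most $e^{-\gamma^2/18}$. By (5), $H(C\mid Z)\le e^{-J\gamma^2/18}\to0$. Now apply Theorem 1 with $\varepsilon=1/\log N$.

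*(ii)* Let $I_p$ be the information in an observation with laws $P_0,P_1$ under the prior $(1-p,p)$. Then
$$p(1-p)\,h^2(P_0,P_1)\le I_p\le p(1-p)\big[D(P_0\|P_1)+D(P_1\|P_0)\big]. \tag{12}$$
The upper bound follows from convexity of $D$. The lower bound follows from $D\ge h^2$ and the inequality $(1-p)\|y\|^2+p\|y'\|^2\ge p(1-p)\|y-y'\|^2$.

Fix all rows of $\Phi$ but one. In the independent model, the remaining row adds $\mathbb E I_p$ to the objective, where $p$ is the posterior probability of class $1$ given the other rows. We have $\mathbb E[p(1-p)]>0$, because the all-zero outcome is possible in both classes. There are three cases.

- The zero row adds nothing.
- The row containing only word $0$ has $h^2=2(1-e^{-10\gamma^2})\ge10\gamma^2$.
- A row whose largest word is $k\ge1$ has rates $\lambda$ and $\lambda+\sigma$, with $\lambda\ge4^k$ and $0\le\sigma\le\gamma2^{k+1}+20\gamma^2$. Its symmetrized divergence is $\sigma\log(1+\sigma/\lambda)\le\sigma^2/\lambda\le9\gamma^2$.

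By (12), the row containing only word $0$ is strictly better than every other choice. So every row of a maximizer equals this row, and $Y$ consists of $m$ copies of $Z_0$. Therefore
$$I(C;Y)=I(C;Z_0)\le\tfrac12D\big(\mathrm{Pois}(0)\,\|\,\mathrm{Pois}(20\gamma^2)\big)=10\gamma^2=O\Big(\frac{\log\log N}{\log N}\Big).\qquad\square$$
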